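\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[A deterministic bundle method for mixed nonsmoothness]{A deterministic bundle method for mixed nonsmoothness, with application to delamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adhesion and friction laws give rise to energies in which concave and convex kinks may meet. The bundle method of Dao, Gwinner, Noll and Ovcharova is known to converge when only one kind of kink is present at each point. We replace its unlimited doubling of the proximity parameter by a walk that collects subgradients along a polygon. Every accumulation point of the new method is a KKT point as soon as the chain rule for the Clarke subdifferential holds almost everywhere on each line. This covers semismooth, regular and path differentiable functions. For differences of convex functions the method finds an $(\epsilon,\epsilon)$-stationary point with $O(\epsilon^{-4})$ black-box evaluations, independently of the dimension, which improves the deterministic bound $O(\epsilon^{-5})$ of Kong and Lewis. We also show that doubling alone suffices for semismooth functions but not for the larger class, and that no deterministic method based on tangents works for all Lipschitz functions.
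\end{abstract}

\maketitle

\section{Introduction}

We study a deterministic bundle method for programs of the form
\begin{equation}\label{program}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in C,
\end{array}
\end{equation}
where $f$ is locally Lipschitz on a real Hilbert space $X$ and $C$ is closed and convex. The main case is $X=\R^n$ and $C=\{x: Ax\le b\}$. A point $x\in C$ is a \emph{KKT point} if $0\in\partial f(x)+N_C(x)$, where $\partial f$ is the Clarke subdifferential and $N_C$ the normal cone.

Motivated by contact mechanics, Dao, Gwinner, Noll and Ovcharova \cite[Theorem 1]{DGNO} proved that a method based on downshifted tangents and proximity control has only KKT points as accumulation points. They assume that the feasible level set is bounded and that $f$ is, at each point, either lower-$C^1$ or upper-$C^1$. This class is not closed under addition, as $|x_1|-|x_2|$ shows, and the theorem gives no bound on the work.

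Their result belongs to the theory of strict models and oracles \cite{NPR,Noll10}, which has also been developed for nonlinear constraints \cite{Dao}, trust regions \cite{Noll19} and Hilbert spaces \cite{HU}. Bundle methods with a linesearch allow semismooth or, more generally, upper semidifferentiable functions \cite{Mifflin82,Bihain,Kiwiel96}. Complexity bounds for nonconvex bundle methods are available under weak convexity \cite{LMZ,LZ}.

Beyond weak convexity, one usually measures the work needed to reach the following kind of point. Let $B(x,r)$ denote the closed ball. We call $x\in C$ an \emph{$(r,\epsilon)$-KKT point} if $\|g+v\|\le\epsilon$ for some convex combination $g$ of subgradients at points of $C\cap B(x,r)$ and some normal $v$ to $C$ at a point of $C\cap B(x,r)$. For $C=X$ this is Goldstein stationarity. Let $L$ be a Lipschitz constant and $F=f(x^1)-\inf_Cf$, where $x^1$ is the starting point. Randomized methods need about $FL^2/(r\epsilon^3)$ evaluations \cite{Zhang,Davis,CMO}; see \cite{BK} for constraints. This order is optimal for zero-respecting methods on general Lipschitz functions \cite{Korn1}. Deterministic methods admit no dimension-free bound on that class \cite{Jordan,Korn2,DY}. For unconstrained minimization of $f=f_1-f_2$, with $f_1,f_2$ convex and $f_2$ having Lipschitz constant $\Lambda$, the best dimension-free deterministic black-box bound we know of is that of Kong and Lewis \cite{KL}. It has the order
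\begin{equation}\label{KLbound}
\frac{F}{r\epsilon}\cdot\frac{L^2}{\epsilon^2}\Big(1+\frac{\Lambda}{\epsilon}\Big).
\end{equation}

In this work we change one rule of the method of \cite{DGNO}. When a cutting plane fails and the proximity parameter has reached a fixed ceiling, a probe point walks in the direction of the trial step until it meets a useful subgradient. The next walk starts where the last one ended. This has two consequences.
\begin{itemize}
\item Every accumulation point is a KKT point for a class of functions that contains the class of \cite{DGNO} and the classes of the linesearch methods above, and is closed under sums, maxima and minima (Theorem \ref{main}).
\item The factor $1+\Lambda/\epsilon$ in \eqref{KLbound} is replaced by $1+\Lambda/L$, also in the presence of constraints (Theorem \ref{rate} and Corollary \ref{gold}). For $r=\epsilon$ this lowers $\epsilon^{-5}$ to $\epsilon^{-4}$, the order of the randomized methods. The algorithm needs neither $L$ and $\Lambda$ nor the functions $f_1,f_2$.
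\end{itemize}
We also extend the theorem of \cite{DGNO}, with its own proximity rule, to semismooth functions (Theorem \ref{doubling}), and we give counterexamples that mark the limits of these results (Theorem \ref{limits}).

Section \ref{classes} introduces the function classes, and Section \ref{elements} describes the algorithm. Its inner loop is analyzed in Section \ref{inner}. Section \ref{results} contains the convergence results and Section \ref{negative} the counterexamples. Recycling and nonlinear constraints are treated in Section \ref{practical}, and the delamination problem in Section \ref{delam}.

Summing subgradients along a polygon whose direction is updated on the way is an idea of Cutkosky, Mehta and Orabona \cite{CMO}. They evaluate at random points of the edges, and a derandomized version for weakly convex functions appears in \cite{JY}. What we add is an estimate of the deterministic quadrature error by the total variation of the directions, together with a bound on this variation for the trial steps of a bundle method. Aggregation and the basic null step estimate go back to Kiwiel \cite{Kiwiel83}, and the secondary test is that of \cite{NPR,Noll10,DGNO}.

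\section{Linewise smooth functions}\label{classes}

We use the sum and maximum rules of \cite{Clarke}. We also use that the Clarke derivative $f^0(x,d)=\max_{g\in\partial f(x)}\ip gd$ is jointly upper semicontinuous.

\begin{definition}
A locally Lipschitz function $f$ is \emph{linewise smooth} if for all $x,d\in X$ the set $\{\ip gd: g\in\partial f(x+sd)\}$ is a singleton for almost every $s\in\R$.
\end{definition}

The same requirement along all absolutely continuous curves defines the arcwise essentially smooth, or path differentiable, functions \cite{BM,BP}. These are therefore linewise smooth. They include all locally Lipschitz semialgebraic or definable functions on $\R^n$ \cite[Theorem 5.8]{DDKL}.

Following \cite{Bihain}, we call $f$ \emph{upper semidifferentiable} at $z$ if
\[
\limsup_i\ip{g_i}d\ge\liminf_i\frac{f(z+t_id)-f(z)}{t_i}
\]
whenever $d\in X$, $t_i\downarrow0$ and $g_i\in\partial f(z+t_id)$. Semismooth functions \cite{Mifflin77} have this property.

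\begin{lemma}\label{class}
Suppose that at each point $f$ is Clarke regular, or $-f$ is Clarke regular, or $f$ is upper semidifferentiable. Then $f$ is linewise smooth. Linear combinations and finite maxima and minima of linewise smooth functions are linewise smooth.
\end{lemma}

\begin{proof}
Fix $x,d$ and put
\[
\varphi(s)=f(x+sd),\qquad a(s)=\min_{g\in\partial f(x+sd)}\ip gd=-f^0(x+sd,-d).
\]
The function $a$ is lower semicontinuous and locally bounded. Wherever $\varphi'(s)$ exists, it lies between $a(s)$ and $f^0(x+sd,d)$.

Let $s$ be a Lebesgue point of $a$ at which $\varphi'(s)$ exists. If $f$ or $-f$ is regular at $x+sd$, then $a(s)=\varphi'(s)$. If $f$ is upper semidifferentiable there, then $\liminf_{t\downarrow0}a(s+t)\ge\varphi'(s)$, and averaging gives $a(s)\ge\varphi'(s)$. Hence $a=\varphi'$ almost everywhere. Replacing $d$ by $-d$ gives the same for the maximum of $\ip gd$.

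Linear combinations are covered by the sum rule. For maxima, use the maximum rule and the fact that two Lipschitz functions of $s$ have equal derivatives almost everywhere on the set where they agree. Minima follow by a change of sign.
\end{proof}

The function $x\sin\ln|x|$ on $\R$ is linewise smooth and has none of the three properties at $0$. We shall use linewise smoothness only through the next lemma.

\begin{lemma}\label{riemann}
Let $f$ be linewise smooth and $g_{N,i}\in\partial f(x+\frac iNd)$. Then
\[
\liminf_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\ip{g_{N,i}}d\ge f(x+d)-f(x).
\]
\end{lemma}

\begin{proof}
With $a,\varphi$ as above, the $N$th mean is at least $\int_0^1a(\lfloor Ns\rfloor/N)\,ds$. By lower semicontinuity and Fatou's lemma, the lower limit is at least $\int_0^1a=\int_0^1\varphi'$.
\end{proof}

For rates we need a quantitative hypothesis.

\begin{definition}
Let $\Lambda,\eta\ge0$. We say that $f$ is \emph{of type $(\Lambda,\eta)$} on a convex set $B$ if $f=f_1-f_2$ near $B$, where $f_1,f_2$ are locally Lipschitz, the subgradients of $f_2$ on $B$ have norm at most $\Lambda$, and
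\begin{equation}\label{etaconvex}
f_l(y)\ge f_l(z)+\ip u{y-z}-\eta\|y-z\|
\end{equation}
for $l=1,2$, all $y,z\in B$ and all $u\in\partial f_l(z)$.
\end{definition}

Differences of Lipschitz convex functions correspond to $\eta=0$.

Recall that a function on $\R^n$ is lower-$C^1$ if it is locally a maximum of a compact family of $C^1$ functions with jointly continuous values and gradients. It is upper-$C^1$ if its negative is lower-$C^1$. A lower-$C^1$ function is regular and semismooth, and for each $\eta>0$ it satisfies \eqref{etaconvex} on some neighborhood of each point \cite{Spingarn,DG}.

\begin{lemma}\label{sums}
A function on $\R^n$ that is lower-$C^1$ or upper-$C^1$ at each point is the sum of a lower-$C^1$ and an upper-$C^1$ function. Every such sum is semismooth and linewise smooth. Given a compact convex set $B$ and $\eta>0$, it is of type $(\Lambda,\eta)$ on $B$ for some $\Lambda$.
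\end{lemma}

\begin{proof}
The sets where $f$ is lower-$C^1$ and upper-$C^1$ form an open cover of $\R^n$. A subordinate smooth partition of unity gives the required sum $f=\chi_1f+\chi_2f$. Semismoothness and linewise smoothness are preserved by linear combinations.

Now let $f=f_1-f_2$ with $f_1,f_2$ lower-$C^1$, and let $L'$ bound their subgradients on $B$. By compactness there is $t>0$ such that \eqref{etaconvex} holds for $y,z\in B$ with $\|y-z\|\le t$. For the other pairs it is violated by at most $2L'\|y-z\|\le(2L'/t)\|y-z\|^2$. So it holds throughout $B$ once $(2L'/t)\|\cdot\|^2$ is added to both $f_1$ and $f_2$.
\end{proof}

\section{Elements of the algorithm}\label{elements}

The parameters are $0<\gamma<\widetilde\gamma<1$, $c>0$, $q\ge0$, $R>0$ and a ceiling $T$, where
\begin{equation}\label{T}
\kappa:=\frac{\widetilde\gamma-\gamma}2,\qquad T\ge\frac{c+q}\kappa .
\end{equation}
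In particular $T>2q$. Let $x^1\in C$ and $\Omega=\{x\in C:f(x)\le f(x^1)\}$. Our standing hypothesis is the following.
\begin{enumerate}
\item[(H)] $f$ is bounded below on $C$, and $L$-Lipschitz on an open convex set $U$ that contains $B(x,R)$ for every $x\in\Omega$.
\end{enumerate}
In $\R^n$ it holds whenever $\Omega$ is bounded.

\subsection{Working model}
Let $x$ be the current serious iterate. A plane $m=a+\ip g{\cdot-x}$ is \emph{admissible} if there are finitely many $z_i\in U$, $g_i\in\partial f(z_i)$ and convex weights $\lambda_i$ with
\begin{equation}\label{admissible}
g=\sum\lambda_ig_i,\qquad a\le f(x)-c\sum\lambda_i\|z_i-x\|^2 .
\end{equation}
Convex combinations of admissible planes are admissible. A subgradient $g\in\partial f(z)$, with tangent $t=f(z)+\ip g{\cdot-z}$, gives two admissible planes:
\[
m^\downarrow_z=t-\big[t(x)-f(x)+c\|z-x\|^2\big]_+,\qquad
p_z=f(x)-c\|z-x\|^2+\ip g{\cdot-x}.
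\]
The first is the \emph{downshifted tangent}, and we call the second the \emph{anchored tangent}. They coincide when the downshift is positive. For $z=x$ we obtain an \emph{exactness plane}.

A \emph{working model} $\phi_k$ is the maximum of finitely many admissible planes, among them an exactness plane. It is convex and $L$-Lipschitz, and $\phi_k(x)=f(x)$. We put
\[
\Phi_k(y)=\phi_k(y)+\tfrac12\ip{Q(y-x)}{y-x},
\]
where $Q$ is self-adjoint, $\|Q\|\le q$, and $Q$ is fixed during the inner loop.

\subsection{Tangent program and aggregation}
Let $C_x=C\cap B(x,R)$ and $H_k=Q+\tau_kI$, where $\tau_k>0$ is such that $H_k\succeq\sigma I$ for some $\sigma>0$. The trial step $y^k=x+d_k$ is the unique solution of
\begin{equation}\label{tangent}
\min_{y\in C_x}\ \Phi_k(y)+\tfrac{\tau_k}2\|y-x\|^2 .
\end{equation}
The \emph{predicted decrease} and the \emph{gap} are
\[
\delta_k=f(x)-\Phi_k(y^k),\qquad \Delta_k=\delta_k-\tfrac{\tau_k}2\|d_k\|^2\ge0 .
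\]
Thus \eqref{tangent} has the value $f(x)-\Delta_k$. By optimality, some convex combination $m_k^*$ of the planes active at $y^k$ has a slope $g_k^*$ with
\begin{equation}\label{opt}
\ip{g_k^*+H_kd_k}{y-y^k}\ge0\qquad(y\in C_x).
\end{equation}
This is the \emph{aggregate plane}. If $\|d_k\|<R$, then \eqref{opt} says that $-g_k^*-H_kd_k\in N_C(y^k)$.

\subsection{Proximity control and the walk}
We call a null step \emph{effective} if the next model satisfies
\begin{equation}\label{effective}
\Phi_{k+1}(y^k)>f(x)-\widetilde\gamma\delta_k .
\end{equation}
This is the test $\widetilde\rho_k<\widetilde\gamma$ of \cite{DGNO}, where $\tau_k$ is doubled whenever it fails. We double only up to $T$ and then move a probe point $z$ instead. The moves are grouped in \emph{sweeps} of $N=1,2,4,\dots$ moves, each sweep starting at $x$. A sweep may be interrupted by many tangent programs, so its path is a polygon.

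\subsection{Statement of the algorithm}\

\medskip\noindent
\textbf{Algorithm 1.} Start with $j=1$.
\begin{enumerate}
\item[1.] \textbf{Open the inner loop.} Put $x=x^j$ and $k=1$. Choose $Q$, a working model $\phi_1$, and $\tau_1\in(0,T]$ with $Q+\tau_1I\succeq\sigma I$ for some $\sigma>0$, which may depend on $j$. Put $(z,i,N,S)=(x,0,1,0)$.
\item[2.] \textbf{Trial step.} Solve \eqref{tangent}. If $\Delta_k=0$, stop.
\item[3.] \textbf{Acceptance.} If $f(y^k)\le f(x)-\gamma\delta_k$, put $x^{j+1}=y^k$, increase $j$ and go to 1.
\item[4.] \textbf{Model update.} Choose a working model $\phi_{k+1}$ whose planes include $m_k^*$ and a downshifted tangent at $y^k$.
\item[5.] \textbf{Proximity control.} If \eqref{effective} holds, put $\tau_{k+1}=\tau_k$. If it fails and $\tau_k<T$, put $\tau_{k+1}=\min\{2\tau_k,T\}$. In both cases increase $k$ and go to 2. Otherwise go to 6.
\item[6.] \textbf{Walk.} Repeat the following.
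\begin{enumerate}
\item[(a)] Compute any $g\in\partial f(z)$. If $p_z(y^k)+\frac12\ip{Qd_k}{d_k}>f(x)-\widetilde\gamma\delta_k$, add $p_z$ to $\phi_{k+1}$, put $\tau_{k+1}=T$, increase $k$ and go to 2, keeping $(z,i,N,S)$.
\item[(b)] Make a \emph{move}: $z\leftarrow z+d_k/N$, $S\leftarrow S+\delta_k/N$, $i\leftarrow i+1$.
\item[(c)] If $i=N$, the sweep is complete. In that case, if $f(z)\le f(x)-\gamma S$, put $x^{j+1}=z$, increase $j$ and go to 1; if not, \emph{reject} the sweep and put $(z,i,N,S)\leftarrow(x,0,2N,0)$.
\end{enumerate}
\end{enumerate}

The probe is always a convex combination of $x$ and trial steps, so it stays in $C_x$. A null step that ends in 6(a) is effective.

\begin{remark}\label{variant}
The \emph{doubling variant} puts $\tau_{k+1}=2\tau_k$ whenever \eqref{effective} fails, and never walks. There $T$ only bounds the starting values $\tau_1$, so \eqref{T} is no restriction. This variant contains the algorithm of \cite{DGNO}, whose memory rule for $\tau_1$ and special exactness planes are permitted but not required. We make two conventions explicit. First, trial steps have length at most $R$, which corresponds to the constant $M$ in \cite[Section 5]{DGNO}. For large $R$ this bound is inactive if $C$ is bounded, or if $\Omega\subset\R^n$ is bounded and $\sigma$ does not depend on $j$. Second, recycled planes must be admissible; see Section \ref{recycle}.
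\end{remark}

\section{Estimates for the inner loop}\label{inner}

The first two lemmas apply to both variants.

\begin{lemma}\label{basic}
Let $H_k\succeq\sigma I$ with $\sigma>0$. Then
\begin{equation}\label{size}
\tfrac\sigma2\|d_k\|^2+f(x)-m_k^*(x)\le\Delta_k\le\frac{L^2}{2\sigma},\qquad\|d_k\|\le\frac L\sigma .
\end{equation}
If the inner loop reaches the counter $k+1$, then
\begin{equation}\label{move}
\Delta_k-\Delta_{k+1}\ge\tfrac\sigma2\|d_{k+1}-d_k\|^2 .
\end{equation}
If in addition the null step is effective, then
\begin{equation}\label{gain}
\Delta_k-\Delta_{k+1}\ge\frac{\sigma(1-\widetilde\gamma)^2}{8L^2}\,\Delta_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{opt} and $m_k^*(y^k)=\phi_k(y^k)$, every $y\in C_x$ satisfies
\begin{equation}\label{strong}
m_k^*(y)+\tfrac12\ip{H_k(y-x)}{y-x}\ge f(x)-\Delta_k+\tfrac\sigma2\|y-y^k\|^2 .
\end{equation}
Taking $y=x$ gives the first inequality in \eqref{size}. The exactness plane gives $\Delta_k\le L\|d_k\|-\frac\sigma2\|d_k\|^2$. Since $m_k^*(x)\le f(x)$, the other two follow.

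Put $h=\phi_{k+1}(y^k)-\phi_k(y^k)$ and $w=\|d_{k+1}-d_k\|$. The function $\phi_{k+1}-m_k^*$ is nonnegative and $2L$-Lipschitz, and it equals $h$ at $y^k$. As $\tau_{k+1}\ge\tau_k$, inequality \eqref{strong} at $y=y^{k+1}$ yields
\[
\Delta_k-\Delta_{k+1}\ge[h-2Lw]_++\tfrac\sigma2w^2 .
\]
This proves \eqref{move}. Both models equal $f(x)$ at $x$, so $0\le h\le2L\|d_k\|\le2L^2/\sigma$. Hence $\lambda=\sigma h/(4L^2)$ lies in $[0,1]$, and
\[
\Delta_k-\Delta_{k+1}\ge\lambda(h-2Lw)+\tfrac\sigma2w^2\ge\lambda h-\frac{2\lambda^2L^2}\sigma=\frac{\sigma h^2}{8L^2}.
\]
For an effective step, $h>(1-\widetilde\gamma)\delta_k\ge(1-\widetilde\gamma)\Delta_k$.
\end{proof}

When $\tau_k\ge T$ we may take $\sigma=\tau_k/2$, because $T>2q$.

\begin{lemma}\label{gap}
Suppose $\bar x\in\Omega$ is not a KKT point. Then there are $\varrho,\mu>0$ such that every tangent program at a point $x\in\Omega\cap B(\bar x,\varrho)$ satisfies
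\[
\Delta_k\ge\mu/\max\{\tau_k,T\}.
\]
\end{lemma}

\begin{proof}
There is $\hat y\in C$ with $f^0(\bar x,\hat y-\bar x)<0$. Otherwise $\bar x$ would minimize the continuous convex function $f^0(\bar x,\cdot-\bar x)$ over $C$, which is the KKT condition. By upper semicontinuity there are $\varrho,b>0$ with
\begin{equation}\label{descent}
\ip g{\hat y-x}\le-b\qquad\mbox{for } x,z\in B(\bar x,2\varrho),\ g\in\partial f(z).
\end{equation}
Let $x\in\Omega\cap B(\bar x,\varrho)$ and $D=\|\hat y-\bar x\|+\varrho$. Take an admissible plane $m$ as in \eqref{admissible} and put $e=f(x)-a\ge0$. The points $z_i$ outside $B(\bar x,2\varrho)$ have total weight at most $e/(c\varrho^2)$. Therefore
\[
m\big(x+s(\hat y-x)\big)\le f(x)-e-sb+s\,\frac{(b+LD)e}{c\varrho^2}\le f(x)-sb
\]
for $0\le s\le s_0:=\min\{1,R/D,c\varrho^2/(b+LD)\}$. For these $s$ the point $x+s(\hat y-x)$ lies in $C_x$. With $\hat\tau=\max\{\tau_k,T\}$ we have $\|H_k\|\le2\hat\tau$, and hence $\Delta_k\ge sb-\hat\tau s^2D^2$. Choose $s=s_1/\hat\tau$, where $s_1=\min\{s_0T,b/(2D^2)\}$. This gives the claim with $\mu=s_1b/2$.
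\end{proof}

Consider now a complete sweep of $N$ moves through $z_0=x,z_1,\dots,z_N$. Let $k(i)$ be the inner counter at the $i$th move, and let $g_{i-1}\in\partial f(z_{i-1})$ be the subgradient computed just before this move. Then
\[
z_i-z_{i-1}=\frac{d_{k(i)}}N,\qquad S=\frac1N\sum_{i=1}^N\delta_{k(i)}\ge\Delta_{k(N)},
\]
since the gaps do not increase. The \emph{quadrature error} of the sweep is
\[
E=f(z_N)-f(x)-\frac1N\sum_{i=1}^N\ip{g_{i-1}}{d_{k(i)}} .
\]

\begin{lemma}\label{sweep}
A rejected sweep satisfies $E>\kappa S$.
\end{lemma}

\begin{proof}
Put $W=\frac1N\sum_i\|d_{k(i)}\|^2$. Since $\delta_{k(i)}\ge\frac T2\|d_{k(i)}\|^2$, we have $W\le2S/T$. By the Cauchy--Schwarz inequality, $\|z_{i-1}-x\|^2\le\frac{i-1}NW$. A move is made only if the test in 6(a) fails, so
\[
\ip{g_{i-1}}{d_{k(i)}}\le-\widetilde\gamma\delta_{k(i)}+c\|z_{i-1}-x\|^2+\tfrac q2\|d_{k(i)}\|^2 .
\]
By \eqref{T}, the mean of the right hand sides is at most
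\[
-\widetilde\gamma S+\tfrac{c+q}2W\le-(\widetilde\gamma-\kappa)S=-(\gamma+\kappa)S.
\]
Rejection means $f(z_N)-f(x)>-\gamma S$, and the claim follows.
\end{proof}

\section{Main convergence results}\label{results}

\subsection{Convergence}
By Lemma \ref{sums}, the hypotheses of \cite[Theorem 1]{DGNO} imply those of the following theorem.

\begin{theorem}\label{main}
Let $f$ be linewise smooth and assume {\rm(H)}. If Algorithm 1 produces finitely many serious iterates, the last one is a KKT point of \eqref{program}. Otherwise every accumulation point of the serious iterates is a KKT point of \eqref{program}.
\end{theorem}

\begin{proof}
1) Suppose the serious iterate $x$ is not a KKT point. We show that its inner loop ends with a serious step. By Lemma \ref{gap} with $\bar x=x$, all gaps are at least $\mu/T$, so the algorithm does not stop. One value of $\sigma$ serves for the whole loop. By \eqref{move} and \eqref{gain}, only finitely many null steps are effective. Every other return to step 2 doubles $\tau$ or raises it to $T$, which also happens only finitely often.

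An infinite inner loop would therefore remain in step 6 forever, with fixed $d=d_k$ and $\delta=\delta_k>0$. From some point on, all sweeps would have $z_i=x+\frac iNd$ and $S=\delta$, and would be rejected. Lemma \ref{sweep} gives $E>\kappa\delta$ for these sweeps, whereas Lemma \ref{riemann} gives $\limsup E\le0$ as $N\to\infty$. This is a contradiction.

2) Suppose there are infinitely many serious iterates, and let $\Delta^j$ be the last gap of the $j$th inner loop. Whether $x^{j+1}$ comes from step 3 or from step 6(c), we have
\begin{equation}\label{decrease}
f(x^j)-f(x^{j+1})\ge\gamma\Delta^j .
\end{equation}
Hence $\Delta^j\to0$. If an accumulation point were not a KKT point, Lemma \ref{gap} would give $\Delta^j\ge\mu/T$ for infinitely many $j$.
\end{proof}

\subsection{Complexity}
An \emph{evaluation} returns the value of $f$ and an arbitrary subgradient at one point. We count the evaluations that Algorithm 1 requires, namely those at serious iterates, trial steps and probe points. Recall that $F=f(x^1)-\inf_Cf$.

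\begin{theorem}\label{rate}
Assume {\rm(H)}, and let $f$ be of type $(\Lambda,\eta)$ on $B(x,R)$ for every $x\in\Omega$. Start each inner loop with $\tau_1=T$. Then for every $\theta>0$ with $4\eta R\le\kappa\theta$, Algorithm 1 reaches a tangent program with $\Delta_k\le\theta$ after at most
\[
K_0\Big(1+\frac F\theta\Big)\Big(1+\frac{L(L+\Lambda)}{T\theta}\Big)
\]
evaluations, where $K_0$ depends only on $\gamma$ and $\widetilde\gamma$.
\end{theorem}

\begin{proof}
Consider the part of the run in which all gaps exceed $\theta$. By \eqref{decrease} it meets at most $1+F/(\gamma\theta)$ inner loops. Fix one of them. We use Lemma \ref{basic} with $\sigma=T/2$.

1) We count the trial steps. Every return to step 2 follows an effective null step. So \eqref{gain} gives
\begin{equation}\label{beta}
G_k:=\Delta_k-\Delta_{k+1}\ge\beta\Delta_k^2,\qquad\beta=\frac{(1-\widetilde\gamma)^2T}{16L^2}.
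\end{equation}
Thus $1/\Delta_k$ grows by at least $\beta$ at each step, and at most $1+1/(\beta\theta)$ trial steps have $\Delta_k>\theta$.

2) We bound the variation of the directions. By \eqref{beta}, $\sqrt{G_k}\le G_k/(\sqrt\beta\,\Delta_k)$. Together with \eqref{move} this gives
\[
\|d_{k+1}-d_k\|\le2\sqrt{G_k/T}\le V\frac{G_k}{\Delta_k}\le V\ln\frac{\Delta_k}{\Delta_{k+1}},\qquad V=\frac{8L}{(1-\widetilde\gamma)T}.
\]
Moreover $\|d_k\|\le2L/T\le V/4$. Summing over $k$, we find for every complete sweep
\begin{equation}\label{variation}
\|d_{k(1)}\|+\|d_{k(N)}\|+\sum_{i=1}^{N-1}\|d_{k(i+1)}-d_{k(i)}\|\le V\Big(1+\ln\frac{\Delta_{k(1)}}{\Delta_{k(N)}}\Big).
\end{equation}

3) We estimate the quadrature error. Choose any $g_N\in\partial f(z_N)$. By the sum rule, $g_i=u_i-v_i$ with $u_i\in\partial f_1(z_i)$ and $v_i\in\partial f_2(z_i)$, and then $\|u_i\|\le L+\Lambda$ for $0\le i\le N$. Apply \eqref{etaconvex} to $f_1$ at $z_i$ and to $f_2$ at $z_{i-1}$. This gives
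\[
f(z_i)-f(z_{i-1})\le\frac1N\ip{u_i-v_{i-1}}{d_{k(i)}}+\frac{2\eta R}N .
\]
Subtract $\frac1N\ip{g_{i-1}}{d_{k(i)}}$, add over $i$, and sum by parts:
\begin{align*}
N(E-2\eta R)&\le\sum_{i=1}^N\ip{u_i-u_{i-1}}{d_{k(i)}}\\
&=\ip{u_N}{d_{k(N)}}-\ip{u_0}{d_{k(1)}}+\sum_{i=1}^{N-1}\ip{u_i}{d_{k(i)}-d_{k(i+1)}} .
\end{align*}
By \eqref{variation},
\begin{equation}\label{error}
E\le\frac{(L+\Lambda)V}N\Big(1+\ln\frac{\Delta_{k(1)}}{\Delta_{k(N)}}\Big)+2\eta R .
\end{equation}

4) We count the moves. Let $D_N$ be the gap at the last move of the sweep of length $N$, and put
\[
K=\frac{2(L+\Lambda)V}\kappa=\frac{16L(L+\Lambda)}{\kappa(1-\widetilde\gamma)T}.
\]
We claim that every rejected sweep satisfies $ND_N\le2K$. For $N=1$, \eqref{size} gives $D_1\le L^2/T\le K$.

Let $N\ge2$, and suppose the claim holds for the preceding sweep, which was also rejected. We have $\Delta_{k(1)}\le D_{N/2}$. Lemma \ref{sweep} gives $E>\kappa D_N$, and $2\eta R\le\kappa\theta/2\le\kappa D_N/2$. So \eqref{error} implies
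\[
ND_N\le K\Big(1+\ln\frac{D_{N/2}}{D_N}\Big).
\]
If $D_{N/2}\le2D_N$, the right hand side is at most $2K$. Otherwise $ND_N<\frac N2D_{N/2}\le2K$. This proves the claim.

Rejected sweeps therefore have length at most $2K/\theta$. Since the lengths double, the loop contains at most $1+8K/\theta$ moves, including those of the last sweep.

5) The loop uses one evaluation at $x$. It uses at most two for each trial step, namely at $y^k$ and at a probe point that supplies a cut. It uses at most two for each move, in 6(a) and 6(c). By 1) and 4), the total is at most a constant multiple of $1+L(L+\Lambda)/(T\theta)$, where the constant depends only on $\gamma,\widetilde\gamma$.
\end{proof}

The tolerance $\theta$ does not enter the algorithm. For a difference of convex functions we have $\eta=0$, so a single run satisfies the bound for all $\theta>0$. To compare with \eqref{KLbound}, we adapt the parameters to the radius.

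\begin{corollary}\label{gold}
Let $r>0$ and $0<\epsilon\le L$. Run Algorithm 1 with $R=r$, $q=0$, $\tau_1=T=2\epsilon/r$ and $c=\kappa T$, using in each inner loop only subgradients drawn at points of $C_x$. Assume {\rm(H)}, and let $f$ be of type $(\Lambda,\kappa\epsilon/16)$ on $B(x,r)$ for every $x\in\Omega$. Then an $(r,\epsilon)$-KKT point is found and certified with
\[
O\Big(\Big(1+\frac F{r\epsilon}\Big)\frac{L^2}{\epsilon^2}\Big(1+\frac\Lambda L\Big)\Big)
\]
evaluations. The type condition holds in particular if $f=f_1-f_2$ with $f_1,f_2$ convex and $f_2$ $\Lambda$-Lipschitz.
\end{corollary}

\begin{proof}
Apply Theorem \ref{rate} with $\theta=r\epsilon/4$, so that $T\theta=\epsilon^2/2$. If $\Delta_k\le\theta$, then \eqref{size} with $\sigma=T$ gives $\|d_k\|\le r/2$. Hence $v=-g_k^*-Td_k\in N_C(y^k)$ and $\|g_k^*+v\|=T\|d_k\|\le\epsilon$. Finally, $g_k^*$ is a convex combination of subgradients at points of $C\cap B(x,r)$.
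\end{proof}

\begin{remark}
A linesearch starts afresh for each of about $L^2/\epsilon^2$ directions, and may spend $\Lambda/\epsilon$ evaluations on each. The walk pays only for the total turning of the directions, which by \eqref{variation} is of order $L/\epsilon$ while the gap is of order $\theta$. On the other hand, the nonconvexity modulus in \cite{KL} is measured along segments only. It can be smaller than $\Lambda$, and we do not claim our bound with that modulus in place of $\Lambda$.
\end{remark}

\subsection{The doubling variant}
Even without the walk, the hypothesis of \cite{DGNO} can be relaxed to a one-sided condition at the limit point alone:
\begin{equation}\label{S}
\limsup_{y\to\bar x,\ g\in\partial f(y)}\frac{f(y)+\ip g{\bar x-y}-f(\bar x)}{\|y-\bar x\|}\le0 .
\end{equation}
For a function on $\R^n$ that is semismooth at $\bar x$, this quotient tends to $0$ \cite{QS}. By Lemma \ref{sums}, condition \eqref{S} thus holds for all sums of a lower-$C^1$ and an upper-$C^1$ function.

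\begin{theorem}\label{doubling}
Assume {\rm(H)}. Let $\bar x$ be the last serious iterate, or an accumulation point of the serious iterates, of the doubling variant. If \eqref{S} holds at $\bar x$, then $\bar x$ is a KKT point.
\end{theorem}

\begin{proof}
Suppose not. Take $\varrho,\mu$ from Lemma \ref{gap} and put $b=\kappa\mu/(2L)$.

1) Consider a null step $y=x+d$ with parameter $\tau\ge T$ and predicted decrease $\delta$, where $\|x-\bar x\|\le\min\{\varrho,b/\tau\}$. Then $\tau\delta\ge\mu$, $\|d\|\le2L/\tau$ and $\|y-\bar x\|\le(2L+b)/\tau$. The downshift $s$ of the tangent $t$ at $y$ satisfies
\[
s\le[t(\bar x)-f(\bar x)]_++2L\|x-\bar x\|+c\|d\|^2 .
\]
By \eqref{S}, it follows that $\tau(s+\frac q2\|d\|^2)\le\kappa\mu+o(1)$ as $\tau\to\infty$, uniformly over all such steps. So there is $\hat\tau\ge T$ such that $s+\frac q2\|d\|^2\le2\kappa\delta$ whenever $\tau\ge\hat\tau$. In that case
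\[
\Phi_{k+1}(y)\ge f(y)-s-\tfrac q2\|d\|^2>f(x)-\gamma\delta-2\kappa\delta=f(x)-\widetilde\gamma\delta,
\]
and the null step is effective.

2) Let $x$ be a serious iterate with $\|x-\bar x\|\le\min\{\varrho,b/(2\hat\tau)\}$. Its inner loop starts with $\tau_1\le\hat\tau$. By 1), the parameter is never doubled once it lies in $[\hat\tau,2\hat\tau]$. Hence there are finitely many doublings, and all gaps are at least $\mu/(2\hat\tau)$. By \eqref{gain} the loop ends with a serious step, and this step lowers $f$ by at least $\gamma\mu/(2\hat\tau)$. So $\bar x$ is not the last serious iterate, and only finitely many serious iterates are this close to $\bar x$. This is a contradiction.
\end{proof}

\section{Limits of deterministic cutting plane oracles}\label{negative}

Consider a deterministic method that learns about $f$ only by asking for $f$ and $\partial f$ at successive points. We call it \emph{tangent-based} if it obeys two rules.
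\begin{itemize}
\item The value of $f$ does not increase along the serious iterates.
\item Each serious iterate is a convex combination of the preceding one and of solutions of programs \eqref{tangent} with $Q=0$, in which all slopes are convex combinations of subgradients already received.
\end{itemize}
The query points, the heights of the planes, $\tau>0$ and $R\le\infty$ are arbitrary. With $Q=0$, this includes both variants of Algorithm 1 and the proximal bundle methods with a linesearch. The proof below iterates the resisting oracle idea of \cite{Zhang,Jordan}.

\begin{theorem}\label{limits}
Let $X=\R^2$, $C=[-4,4]^2$ and $x^1=0$, and fix a tangent-based method.
\begin{enumerate}
\item[(i)] There is a $4$-Lipschitz function $f$ for which no serious iterate, and no accumulation point of the serious iterates, is a $(1,\frac12)$-KKT point.
\item[(ii)] For the algorithm of \cite{DGNO} with $Q_j=0$, this $f$ can be chosen linewise smooth.
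\item[(iii)] For every integer $M\ge1$ there is a $4$-Lipschitz function of type $(30M,0)$ on $\R^2$, with $F\le6$, for which no serious iterate computed from the first $M$ queries is a $(1,\frac12)$-KKT point.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We construct piecewise affine functions $h_i$ on $\R$ with Lipschitz constants less than $3$, and increasing compact sets $Z_i$, such that $h_i$ has slope $1$ on a neighborhood of $Z_i$. Start with $h_0(v)=2|v|$ and $Z_0=\emptyset$. Let $(u_i,v_i)$ be the $i$th query.

If $v_i\in Z_{i-1}$, put $h_i=h_{i-1}$. Otherwise choose $0<\ell\le2^{-i}/6$ such that $J_i=[v_i-\ell,v_i+\ell]$ misses $Z_{i-1}$. Put $h_i=h_{i-1}$ outside the interior of $J_i$, put $h_i(v)=h_{i-1}(v_i)+v-v_i$ for $|v-v_i|\le\ell'$, and interpolate affinely on the two remaining intervals. If $\lambda<3$ is the Lipschitz constant of $h_{i-1}$, the two interpolating slopes have modulus at most $(\lambda\ell+\ell')/(\ell-\ell')$. This is less than $3$ for small $\ell'>0$. Also $\|h_i-h_{i-1}\|_\infty\le6\ell\le2^{-i}$.

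In both cases, form $Z_i$ by adding to $Z_{i-1}$ a sufficiently small closed interval centered at $v_i$. Answer the query with the value $u_i+h_i(v_i)$ and the subdifferential $\{(1,1)\}$.

2) Let $h$ be the uniform limit of the $h_i$, or the last of them if there are finitely many queries. Then $h$ is $3$-Lipschitz, $|h-h_0|\le1$, and $h=h_i$ on $Z_i$. So all answers are correct for $f(u,v)=u+h(v)$.

Every plane has the slope $(1,1)$. A tangent program centered on the diagonal is therefore symmetric in the two coordinates, and its unique solution lies on the diagonal. By induction every serious iterate has the form $(v,v)$. It satisfies
\[
|v|-1\le f(v,v)\le f(0,0)\le1,
\]
so $|v|\le2$. The unit ball about such a point lies in the interior of $C$, and every subgradient of $f$ has first coordinate $1$. This proves (i).

3) For the algorithm of \cite{DGNO}, the values of $\tau$ lie in the union of two geometric progressions of ratio $2$. The serious ordinates $v^j$ decrease and converge, and the trial ordinates are $\max\{-4,v^j-1/\tau\}$. All queried ordinates thus lie in a closed countable set. A point outside this set has a neighborhood that meets only finitely many of the intervals $J_i$. Hence $h$ is affine near all but countably many points. The condition of linewise smoothness follows on every line that is not horizontal. On horizontal lines it holds because all subgradients have first coordinate $1$. This proves (ii).

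4) For (iii), apply the argument of 2) to $f(u,v)=u+h_M(v)$. The function $h_M$ has at most $4M+1$ kinks, with slope jumps of modulus at most $6$. Let $f_2(v)$ be the sum of the terms $\alpha[v-w]_+$ over the kinks $w$ at which the slope drops by $\alpha>0$. Then $f_2$ and $f+f_2$ are convex, and $f_2$ is $30M$-Lipschitz. Finally $f(0,0)\le1$ and $f\ge-5$ on $C$.
\end{proof}

By (i), the regularity hypothesis of Theorem \ref{main} cannot simply be omitted. By (ii), that theorem is false for the algorithm of \cite{DGNO}. By (iii), no tangent-based method improves on the linear dependence on $\Lambda$ in Corollary \ref{gold}.

\section{Practical aspects of the algorithm}\label{practical}

\subsection{Recycling of planes}\label{recycle}
An admissible plane $m$ can be carried over to the next serious iterate $x^+$. Keep its slope, and give it the value
\[
\min\Big\{m(x^+),\ f(x^+)-c\sum\lambda_i\|z_i-x^+\|^2\Big\}
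\]
at $x^+$. For this it suffices to store $\sum\lambda_iz_i$ and $\sum\lambda_i\|z_i\|^2$ with each plane. Theorems \ref{main}--\ref{doubling} allow such recycling. The shortcut in \cite[Section 7.2]{DGNO}, which accounts only for the length of the last serious step, need not preserve \eqref{admissible} and is not covered.

\subsection{Nonlinear constraints}
Dao \cite{Dao} treats an additional constraint $h(x)\le0$ for lower-$C^1$ and upper-$C^1$ data. Theorem \ref{main} extends to this setting through the usual progress function
\[
P_x(y)=\max\big\{f(y)-f(x)-\nu[h(x)]_+,\ h(y)-[h(x)]_+\big\},\qquad\nu>0,
\]
which satisfies $P_x(x)=0$. Let $\mathcal M(x)$ be $\partial f(x)$, $\mathrm{conv}(\partial f(x)\cup\partial h(x))$ or $\partial h(x)$, according as $h(x)$ is negative, zero or positive.

\begin{corollary}
Let $C\subset\R^n$ be compact and convex, and let $f,h$ be linewise smooth. Run the inner loop at $x$ on $P_x$ in place of $f$, without recycling. Then the last serious iterate, or else every accumulation point, is a point $\bar x$ with $0\in\mathcal M(\bar x)+N_C(\bar x)$.
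\end{corollary}

\begin{proof}
The functions $P_x$ are linewise smooth by Lemma \ref{class}, and they have a common Lipschitz constant on each bounded set. Suppose $0\notin\mathcal M(\bar x)+N_C(\bar x)$. Then the support function of $\mathcal M(\bar x)$ is negative at $\hat y-\bar x$ for some $\hat y\in C$. For $x,z$ near $\bar x$, only the first branch of $P_x(z)$ is active if $h(\bar x)<0$, and only the second if $h(\bar x)>0$. The maximum rule and upper semicontinuity therefore give \eqref{descent} for $g\in\partial P_x(z)$. So Lemma \ref{gap} and part 1) of the proof of Theorem \ref{main} apply.

In place of \eqref{decrease} we have $P_{x^j}(x^{j+1})\le-\gamma\Delta^j$. While $h(x^j)>0$, this lowers $h$ by at least $\gamma\Delta^j$. Once $h(x^j)\le0$, the iterates stay feasible and $f$ drops by at least $\gamma\Delta^j$. Hence $\Delta^j\to0$, and part 2) applies as well.
\end{proof}

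\section{The delamination problem}\label{delam}

We return to the elastic body of \cite[Section 8]{DGNO}, without discretizing it. Let $X$ be the space of $H^1$ displacements that vanish on the clamped boundary, with the elastic energy form as inner product. Let $C$ be the cone of displacements that satisfy the unilateral condition on the contact boundary $\Gamma_c$, and let $\ell\in X$ represent the load. The trace operator $\mathrm{tr}:X\to L^2(\Gamma_c;\R^2)$ is compact. The potential energy is
\[
\Pi(v)=\tfrac12\|v\|^2-\ip\ell v+\int_{\Gamma_c}\psi(s,\mathrm{tr}\,v(s))\,ds .
\]
We assume $\psi=\psi_1-\psi_2$, where each $\psi_l$ is measurable in $s$, convex and $\lambda$-Lipschitz in its second argument, and $\psi_l(\cdot,0)$ is integrable. This allows the sum of an adhesion potential and a friction potential whose laws have bounded variation, with jumps in both directions.

\begin{corollary}
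Apply Algorithm 1 to $\Pi$ with $x^1=0$ and $\tau_1=T$. The serious iterates form a relatively compact subset of $X$. The last iterate, or else every accumulation point, is a solution $u\in C$ of
\[
\ip{u-\ell}{v-u}+\int_{\Gamma_c}\psi^0\big(s,\mathrm{tr}\,u;\mathrm{tr}(v-u)\big)\,ds\ge0\qquad(v\in C).
\]
A gap of at most $\theta\in(0,1]$ is reached after $O(\theta^{-2})$ evaluations. The same bound, with the same constant, holds for the restriction of $\Pi$ to every finite element subspace of $X$.
\end{corollary}

\begin{proof}
Let $\mathcal B$ be the ball of radius $\lambda|\Gamma_c|^{1/2}$ about $0$ in $L^2(\Gamma_c;\R^2)$. The functionals $v\mapsto\int\psi_l(s,\mathrm{tr}\,v)\,ds$ are convex and Lipschitz, with subgradients in the compact convex set $\mathrm{tr}^*\mathcal B$. So $\Pi$ is coercive, satisfies (H), is linewise smooth, and is of type $(\Lambda,0)$ with $\Lambda=\lambda|\Gamma_c|^{1/2}\|\mathrm{tr}\|$. Theorems \ref{main} and \ref{rate} apply, and passing to a subspace does not increase $L$, $\Lambda$ or $F$. A KKT point $u$ satisfies $\Pi^0(u,v-u)\ge0$ for $v\in C$, and Fatou's lemma gives the stated inequality.

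It remains to prove compactness when there are infinitely many serious iterates. We have $\partial\Pi(v)\subset v+\mathcal W$, where $\mathcal W=-\ell+2\,\mathrm{tr}^*\mathcal B$ is compact and convex. Consider the last tangent program of the $j$th loop, with solution $y=x^j+d$, operator $H$ and aggregate slope $g^*$. Since $\Delta^j\to0$, \eqref{size} and \eqref{admissible} give $d\to0$ and $\sum\lambda_i\|z_i-x^j\|^2\to0$. Hence $g^*=x^j+w^j+o(1)$ with $w^j\in\mathcal W$. For large $j$ we have $\|d\|<R$, and \eqref{opt} yields
\[
y=\mathrm{proj}_C(y-g^*-Hd)=\mathrm{proj}_C(-w^j)+o(1).
\]
So the distance from $x^j$ to the compact set $\mathrm{proj}_C(-\mathcal W)$ tends to $0$.
\end{proof}

\section*{Conclusion}

A ceiling on the proximity parameter, combined with a walk that continues across null steps, extends the convergence theorem of \cite{DGNO} to all linewise smooth functions. On differences of convex functions the same deterministic method attains the dimension-free order $r^{-1}\epsilon^{-3}$ of the randomized methods. We do not know whether this order is optimal within that class, and we have not tested the method numerically.

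\end{document}
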